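# Kneser Graphs and Approximate Steiner Systems as Density-Minimising Graphons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the graphons that minimise the density of $K_{2,m}^+$ at a given edge density $p$. Here $K_{2,m}^+$ is $K_{2,m}$ with one edge added in the part of size $m$. For $m=4$, a neural search by Kim, Baek, Lee and Yang produced three candidate minimisers with a circular pattern. We improve all three using disjointness graphs of set systems, and we prove matching lower bounds for such constructions when $m$ is large. For $1-p$ of order $m^{-2}$, the problem has infinitely many phases $r=1,2,\ldots$, and in the interior of each we determine the minimum up to $o((1-p)^2)$ as $m\to\infty$. For $r\le3$ and large $m$, the Kneser graph $K(n,r)$ is the unique exact minimiser at its own edge density, provided this density lies in phase $r$ and away from the transitions. For fixed $r\ge4$, under the same proviso, every minimiser at the edge density given by a Steiner system $S(3,r,n)$ is asymptotically the disjointness graph of an almost complete Steiner system. As a corollary, the threshold beyond which all balanced complete $k$-partite graphons are optimal is $k=(3/8+o(1))m^2$. The previous upper bound was $O(m^{12})$.

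## 1 Introduction

Numerical searches over graphons can suggest extremal structures outside the classical list. Kim, Baek, Lee and Yang (2026) trained neural representations of graphons on the problem

$$\textbf{(P1)}\qquad \min_{W:\ t(K_2,W)=p} t(H,W).$$

They recovered complete multipartite graphons for cliques, and for odd cycles at $p=1-1/k$. For a six-vertex graph $H_6$, they found something else: graphons that appear to depend on a circular distance and that beat both the multipartite and the constant graphon.

We ask how far these candidates can be improved, and which structure replaces the multipartite one. The graph $H_6$ is the case $m=4$ of $K_{2,m}^+$, which has two triangles and $\binom m2$ four-cycles. In the complement $1-W$, triangles lower the objective and four-cycles raise it. A multipartite graphon puts each point in one clique of the complement. When four-cycles are expensive, it is better to put each point in $r$ smaller cliques. Points then correspond to $r$-sets, and $W$ is a disjointness graph.

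Three difficulties arise in proving that this is optimal. First, the complement is sparse, so graphon compactness does not apply to it directly. We apply compactness inside vertex neighbourhoods instead. Second, very different set systems agree to first order. They are separated by a term as small as the contribution of a single clique, which we bound through the spectrum of a matrix of clique intersections. Third, for $r\ge3$ even this term leaves ties, which we study through an explicit quadratic form.

Our results concern large $m$. Phase $r$ is the range $s_{r-1}<m^2(1-p)<s_r$, where

$$s_r=\frac{4r(r+1)}{2r+1}.$$

Theorem 4.1 gives the asymptotic minimum in each phase. Away from the transitions, Theorem 4.2 shows that Kneser graphs are the unique exact minimisers at their own densities in phases $1$, $2$ and $3$. Theorem 4.3 shows that in each later phase, at suitable densities, the minimisers approximate Steiner 3-designs. For $H_6$ itself, Table 1 improves the three reported values, with no claim of optimality.

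## 2 Background

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$, and $t(F,W)=\int\prod_{ij\in E(F)}W(x_i,x_j)\,dx$. Graphons form a compact space in the cut distance, on which each $t(F,\cdot)$ is continuous (Lovász, 2012). In particular, the minimum in **(P1)** is attained. From now on $H=K_{2,m}^+$, and $F_m(p)$ denotes this minimum.

**Disjointness graphons.** A *labelling* is a measurable map $S$ that assigns an $r$-element set to each point. Its disjointness graphon is $W_S(x,y)=\mathbb I[S(x)\cap S(y)=\emptyset]$. If $S$ is uniformly distributed on a family $\mathcal D$, we write $W_{\mathcal D}$. The family $\mathcal K=\binom{[n]}r$ gives the graphon of the Kneser graph $K(n,r)$, of edge density $\binom{n-r}r/\binom nr$. For $r=1$ this is the balanced complete $n$-partite graphon.

**Steiner systems.** A Steiner system $S(3,r,n)$ is a family of $r$-subsets of $[n]$ covering every triple exactly once. Its disjointness graph is regular, with edge density depending only on $n$ and $r$. For fixed $r\ge4$, such systems exist for all large $n$ satisfying the divisibility conditions (Keevash, 2014). These include all large $n\equiv r\pmod{r(r-1)(r-2)}$.

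**Bollobás's inequality.** We use the following theorem of Bollobás (1976). For every graphon $V$ and integer $j\ge1$, the point $(t(K_2,V),t(K_3,V))$ lies on or above the line through the corresponding points of the balanced complete $j$-partite and $(j+1)$-partite graphons.

## 3 An energy for nearly complete graphons

This section states the four tools behind our theorems. Their proofs are in Appendices C–E.

**Rescaling.** Fix $r\ge1$ and let $m,n\to\infty$ with $rm^2/(4n)\to\beta<\infty$. All objects may depend on $m$, and all statements are for large $m$. Constants may depend on $r$ and $\beta$, and $c$ denotes a positive constant that may change from line to line. Put

$$N=n/r,\qquad \theta=1/N,\qquad u=r-1,\qquad \kappa=2-3\beta,\qquad L=6r.$$

We say that $\beta$ is *in the window* if

$$\beta_-:=\frac{r-1}{2r-1}<\beta<\beta_+:=\frac{r+1}{2r+1},\qquad\text{or } r=1 \text{ and }\beta=0.$$

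In that case $\kappa>0$, and $\beta>1/3$ if $r\ge2$.

Let $\Omega=[0,N]$, with Lebesgue measure $\mu$. A *kernel* is a symmetric measurable function $U:\Omega^2\to[0,1]$. The kernel of a graphon $W$ is $U(x,y)=1-W(\theta x,\theta y)$, and we then write $t(U)=t(H,W)$. The kernels of $W_S$ and $W_{\mathcal D}$ are $U_S$ and $U_{\mathcal D}$.

Write $U_x=U(x,\cdot)$ for a row, $d(x)=\int U_x$ for the degree, and $\bar d$ for the average degree. Let $h(F,U)=\int_{\Omega^{V(F)}}\prod_{ij\in E(F)}U(x_i,x_j)$. A kernel is *bounded* if $d\le L$ everywhere, and *regular* if $d$ is constant.

**The energy.** For a constant $A\ge3$, chosen in Lemma C.1, define

$$\Lambda(U)=A\int(d-r)^2+\kappa\,h(K_2,U)-h(K_3,U)+\beta\,h(C_4,U)-(1-2\beta)n.$$

**Lemma 3.1.** *There is a functional $R$ on bounded kernels such that the following hold with $E=\Lambda+R$.*

*(a) If $U,V$ are bounded with the same average degree and $V$ is regular, then $t(U)-t(V)\ge2\theta^3(E(U)-E(V))$. Equality holds if $U$ is also regular.*

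*(b) Uniformly over bounded kernels, $R(U)=o(n)$ and $|R(U)-R(V)|=o(1)\|U-V\|_1$.*

*(c) If $q=(r+o(1))\theta$, the kernel of every minimiser at edge density $1-q$ satisfies $d\le5r$, after a change on a null set.*

Let
$$P(z)=(\tfrac72\beta-1)z^2+(4\beta-1)z^3+\beta z^4.$$

**Lemma 3.2.** *(a) If $\beta$ is in the window, then $\Lambda(U)\ge0$ for all bounded $U$.*

*(b) If $\mathcal D$ is $\mathcal K$ or a Steiner system $S(3,r,n)$, then $h(K_2,U_{\mathcal D})=n-u^2/2+o(1)$ and $\Lambda(U_{\mathcal D})=P(u)+o(1)$.*

**Moments of a labelling.** For a labelling $S$, put

$$G(x,y)=|S(x)\cap S(y)|,\qquad C_i=\{x:i\in S(x)\},\qquad w_T=\mu\{x:T\subseteq S(x)\}.$$

Then $\sum_{|T|=j}w_T^2=\iint\binom Gj$. For $S:\Omega\to\binom{[n]}r$, let $w^0_T$ be the value of $w_T$ under the uniform distribution on $\mathcal K$, and define

$$\delta_T=w_T-w_T^0,\qquad D_j=\sum_{|T|=j}\delta_T^2=\sum_{|T|=j}w_T^2-\sum_{|T|=j}(w_T^0)^2,\qquad\|\delta\|^2=\sum_{j=1}^rD_j.$$

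The two expressions for $D_j$ agree because $\sum_{|T|=j}\delta_T=0$.

**Proposition 3.3.** *Let $\beta$ be in the window, let $\mathcal D$ be as in Lemma 3.2(b), and let $U$ be the kernel of a minimiser at the edge density of $W_{\mathcal D}$. There is a labelling $S:\Omega\to\binom{[n]}r$ with $\|\delta\|=o(1)$ and*

$$E(U_{\mathcal D})\ \ge\ E(U)\ \ge\ E(U_S)+c\|U-U_S\|_1.$$

**Lemma 3.4.** *If $S:\Omega\to\binom{[n]}r$ has $\|\delta\|=o(1)$, then*

$$E(U_S)-E(U_{\mathcal K})=\sum_{j=1}^r\alpha_jD_j+o(\|\delta\|^2),$$

*where $\alpha_1=A-1+3\beta$, $\alpha_2=7\beta-2$, and $\alpha_j=(-1)^{j+1}\kappa$ for $j\ge3$.*

The negative coefficient $\alpha_4$ is the reason that designs appear from $r=4$ onwards.

## 4 Results on the optimal graphons

**The phases.** We first determine how far the minimum lies below the value of the constant graphon.

**Theorem 4.1.** *Fix $r\ge1$ and $s\in(s_{r-1},s_r)$. If $m\to\infty$ and $m^2q\to s$, then*

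$$F_m(1-q)=(1-q)^{2m+1}-\Big(\frac2r-\frac s{2r^2}+o(1)\Big)q^2.$$

*Proof.* Let $n$ be least such that $K(n,r)$ has edge density $p_n\ge1-q$. Then $q=(r+o(1))\theta$, and $\beta=s/(4r)$ is in the window.

A constant kernel of degree $r+o(1)$ has $h(K_3),h(C_4)=O(1)$, so it has $E=(1-\beta+o(1))n$. By Lemmas 3.1 and 3.2, the kernel of a minimiser has $E\ge-o(n)$. Since
$$2\theta^3(1-\beta)n=\Big(\frac2r-\frac s{2r^2}+o(1)\Big)q^2,$$
Lemma 3.1(a) gives the lower bound.

Since $E(U_{\mathcal K})=o(n)$, the equality case of Lemma 3.1(a) gives

$$t(H,W_{\mathcal K})=p_n^{2m+1}-\Big(\frac2r-\frac s{2r^2}+o(1)\Big)q^2.\tag{1}$$

Multiplying $W_{\mathcal K}$ by $(1-q)/p_n$ gives the upper bound. ∎

**Kneser graphs.** For $\varepsilon>0$, consider the condition

$$(1+\varepsilon)s_{r-1}\le r^2m^2/n\le(1-\varepsilon)s_r.\tag{2}$$

As $\varepsilon\to0$, it allows $n/m^2$ to range over $(\frac38,\infty)$ for $r=1$, over $(\frac56,\frac32)$ for $r=2$, and over $(\frac{21}{16},\frac{15}8)$ for $r=3$.

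**Theorem 4.2.** *Let $r\in\{1,2,3\}$ and $\varepsilon>0$. For all sufficiently large $m$ and every $n$ satisfying (2), the graphon of $K(n,r)$ minimises $t(K_{2,m}^+,\cdot)$ at its own edge density, and it is the only minimiser up to relabelling.*

*The range is asymptotically sharp: if $r^2m^2/n$ tends to a positive number outside $[s_{r-1},s_r]$, then this graphon is not a minimiser for large $m$.*

*Proof.* Suppose that the first assertion fails along a sequence with $m\to\infty$. Pass to a subsequence on which $rm^2/(4n)$ converges. Its limit $\beta$ is in the window, so $\alpha_1,\ldots,\alpha_r$ are positive. By Proposition 3.3 and Lemma 3.4, the kernel $U$ of any minimiser satisfies

$$E(U_{\mathcal K})\ge E(U)\ge E(U_{\mathcal K})+c\|\delta\|^2+c\|U-U_S\|_1.$$

Thus $S$ is uniform on $\mathcal K$ and $U=U_S$ almost everywhere, a contradiction.

For sharpness, note that (1) and the resulting upper bound on $F_m$ hold for every $r$ and every $s>0$, because their proofs do not use the window. The quantity $2/j-s/(2j^2)$ increases from $j$ to $j+1$ if $s>s_j$, and decreases if $s<s_j$. Hence, for $s\notin[s_{r-1},s_r]$, one of $r\pm1$ gives a strictly better construction. ∎

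The case $r=1$ gives the threshold stated in the abstract. The least $k_0$ such that the balanced complete $k$-partite graphon is a minimiser for every $k\ge k_0$ is $k_0=(3/8+o(1))m^2$.

**Steiner systems.**

**Theorem 4.3.** *Fix $r\ge4$ and $\varepsilon>0$. Let $m\to\infty$, let $n$ satisfy (2), and let $\mathcal D$ be a Steiner system $S(3,r,n)$. Put $p=t(K_2,W_{\mathcal D})$. Then*

$$F_m(p)=t(K^+_{2,m},W_{\mathcal D})-o(n^{-4}).$$

*Moreover, every minimiser $W$ satisfies $\|W-W_S\|_1=o(n^{-3})$ for some labelling $S$ by $r$-subsets of $[n]$. The law of $S$ is within $o(1)$ in total variation of the uniform distribution on a family that covers no triple twice and covers all but $o(n^3)$ triples.*

*Proof.* Again we may assume that $rm^2/(4n)$ converges to a point $\beta$ of the window. Let $\omega=N\binom r3/\binom n3$ be the common value of $w^0_T$ on triples, and put $M=\binom n3\omega^2=\Theta(1/n)$. For $j\ge4$,
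$$\sum_{|T|=j}(w^0_T)^2=O(n^{-2}),\qquad D_j\le\iint\binom Gj=O(D_3+M).$$

For $g\ge3$ we have $\sum_{j\ge3}(-1)^{j+1}\binom gj=\binom{g-1}2=\frac3g\binom g3$. Put
$$J=\iint_{G\ge3}\Big(\frac3G-\frac3r\Big)\binom G3\ge0.$$
Lemma 3.4 now reads

$$E(U_S)-E(U_{\mathcal K})+\kappa\Big(1-\frac3r\Big)M=\alpha_1D_1+\alpha_2D_2+\frac{3\kappa}rD_3+\kappa J+o\Big(D_1+D_2+D_3+\frac1n\Big).$$

All four coefficients on the right are positive. For the uniform labelling on $\mathcal D$, we have $D_1=D_2=D_3=J=0$, and hence $\|\delta\|^2=O(1/n)$. Comparing this labelling with the one from Proposition 3.3 shows that, for the latter,
$$D_3,\quad J,\quad \|U-U_S\|_1,\quad E(U_{\mathcal D})-E(U)$$
are all $o(1/n)$. Lemma 3.1(a) and rescaling give the claimed value of $F_m(p)$ and the bound on $\|W-W_S\|_1$.

It remains to describe $S$. With $T$ ranging over triples and $I$ over $r$-sets,

$$\sum_T(w_T-\omega)^2=o(M),\qquad\sum_T\Big(w_T^2-\sum_{I\supset T}w_I^2\Big)=O(J)=o(M).$$

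So for some $\tau=o(1)$, all but $o(n^3)$ triples $T$ satisfy $|w_T-\omega|\le\tau\omega$ and lie in a set $I$ with $w_I\ge(1-\tau)w_T$. For these triples, say that $I$ *owns* $T$. The owner is unique.

Let $\mathcal P$ consist of the sets that own all of their triples. It covers no triple twice, and each member has weight $(1+o(1))\omega$. The total weight outside $\mathcal P$ is at most
$$\sum_{T\text{ not owned}}w_T+\tau\sum_Tw_T=o(N).$$
Thus $S$ is asymptotically uniform on $\mathcal P$, and $|\mathcal P|=(1+o(1))N/\omega=(1+o(1))\binom n3/\binom r3$. ∎

**The graph $H_6$.** Disjointness graphs already help at $m=4$. Suppose the two vertices of degree $m$ are mapped to sets whose union has size $r+j$. Summing over $j$ gives

$$t(K_{2,m}^+,K(n,r))=\binom nr^{-m-1}\sum_{j=0}^r\binom rj\binom{n-r}j\binom{n-r-j}r^{m-1}\binom{n-2r-j}r.$$

Multiplying a graphon by $z$ multiplies its $H_6$-density by $z^9$, and densities are multiplicative under tensor products. These facts give Table 1. The tensor product $K_9\times K_{10}$ is the disjointness graph of the edges of $K_{9,10}$.

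| $p$ | Kim et al. (2026) | Construction | $H_6$-density, rounded up |
|---|---|---|---|
| $2/3$ | 0.02476414 | $\frac{230}{231}\,K(25,3)$ | 0.024103 |
| $3/4$ | 0.07218717 | $\frac{90}{91}\,K(16,2)$ | 0.071234 |
| $4/5$ | 0.12985603 | $K_9\times K_{10}$ | 0.129315 |

*Table 1: Upper bounds for **(P1)** with $H=H_6$. Each construction has edge density exactly $p$.*

## References

- P. Bennett, A. Dudek, B. Lidický and O. Pikhurko. Minimizing the number of 5-cycles in graphs with given edge-density. *Combin. Probab. Comput.* 29, 2020.
- B. Bollobás. Relations between sets of complete subgraphs. *Proc. Fifth British Combinatorial Conference*, 1976.
- H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.
- V. Harangi. On the density of triangles and squares in regular finite and unimodular random graphs. *Combinatorica* 33, 2013. arXiv:1111.6007.
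- S. Im, T. Kim and H. Yang. Goodman-type lower bounds for odd cycles I: The dense regime. arXiv:2610.18277, 2026.
- P. Keevash. The existence of designs. arXiv:1401.3665, 2014.
- T. Kim. Goodman-type lower bounds for graph homomorphism densities. arXiv:2611.17885, 2026.
- T. Kim, J. Baek, J. Lee and H. Yang. Implicit neural representations for variational problems on graphons. arXiv:2610.32147, 2026.
- L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.
- A. Razborov. On the minimal density of triangles in graphs. *Combin. Probab. Comput.* 17, 2008.
- C. Reiher. The clique density theorem. *Ann. of Math.* 184, 2016.
- M. Simonovits. A method for solving extremal problems in graph theory, stability problems. *Theory of Graphs (Tihany, 1966)*, 1968.

## A Related work

Problem **(P1)** is solved for cliques (Razborov, 2008; Reiher, 2016). At the densities $1-1/k$, balanced multipartite graphons are optimal for $C_5$ (Bennett et al., 2020) and for all odd cycles (Im et al., 2026).

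The closest result is due to Kim (2026). If $H$ has odd girth, these graphons are optimal for all $k>72\,v(H)^{12}$. That paper also determines which nonbipartite graphs on at most six vertices have them as minimisers for every $k\ge\chi(H)$. For $K_{2,m}^+$, we find the asymptotically sharp threshold and identify optima below it. We know of no earlier work identifying Kneser graphs with $r\ge2$, or approximate Steiner systems, as the minimisers in **(P1)**.

Several of our ingredients have precedents. Kim (2026, Section 4) also expands in the complement and controls forests by the degree variance. Harangi (2013) determined the possible pairs of triangle and four-cycle counts in regular graphs. The nonnegativity in Lemma 3.2(a) is a continuous counterpart of that work, to which we credit the idea of applying Bollobás's inequality inside neighbourhoods. This first-order bound does not distinguish between set systems. The finer analysis in Appendices D and E does, following the general stability method of Simonovits (1968).

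## B Limitations

Our proofs use compactness and give no explicit lower bound on $m$, so the minimum for $H_6$ at the densities in Table 1 remains open. Theorem 4.2 is exact only at the edge densities of Kneser graphs. Theorem 4.3 is asymptotic: it does not assert that a Steiner system is an exact minimiser. We do not describe the minimisers at the transitions $s_r$.

## C Properties of the energy

We write $U^{(k)}$ for the $k$-th operator power of $U$, and put $a=U^{(2)}$. A bounded kernel has operator norm at most $L$. We repeatedly bound the integral of a connected graph by integrating along a spanning tree, at a cost of $L$ per free vertex.

**Proof of Lemma 3.1.** Call the $m-2$ vertices of degree two in $H$ *ordinary*. View each $F\subseteq E(H)$ as a graph without isolated vertices, and let its *rank* $\rho(F)$ be its number of vertices minus its number of components. Let $\bar h(F,U)\le L^{\rho(F)}$ be the product of $\theta h(F',U)$ over the components $F'$ of $F$. Then

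$$t(U)=\sum_F(-1)^{e(F)}\theta^{\rho(F)}\bar h(F,U).$$

At most $32(3m)^j$ of the graphs $F$ have $j$ ordinary vertices. Every component contains a non-ordinary vertex, so $j\le\rho(F)$, with equality only for star forests. We single out three classes.

1. *Forests with at most three edges, and star forests with four edges.* Their components are stars or three-edge paths. Expanding $d=\bar d+(d-\bar d)$ gives $\bar h(F,U)=\bar d^{\,\rho(F)}+O(\sigma^2)$, where $\sigma^2=\theta\int(d-\bar d)^2$. The error equals $\sigma^2$ for each of the $m^2+4$ two-edge paths, and vanishes for the other forests with at most two edges. As $m\theta\to0$, this class contributes a function of $\bar d$ plus $(1+o(1))m^2\theta^2\sigma^2$.
2. *The two triangles.* They contribute $-2\theta^3h(K_3,U)$.
3. *The $\binom{m-2}2$ four-cycles with two ordinary vertices.* They contribute $2\theta^3(\beta+o(1))h(C_4,U)$.

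Every other $F$ has $\rho=3$ and $j\le1$, or $\rho=4$ and $j\le3$, or $\rho\ge5$. Collect these terms and the $o(1)$ part of class 3 into $2\theta^3R(U)$, where $R(U)=N\sum_Fc_F\bar h(F,U)$. Since $m=O(\theta^{-1/2})$, there is a constant $C$ with

$$\sum_{\rho(F)=\rho}|c_F|=o(1)\ \text{ for each fixed }\rho,\qquad\sum_{\rho(F)=\rho}|c_F|\le C^\rho\theta^{\rho/2-2}\ \text{ for }\rho\ge5.\tag{3}$$

Thus $t(U)-2\theta^3E(U)$ is a function of $\bar d$ plus $((1+o(1))m^2-2A)\theta^2\sigma^2$. This proves (a). Part (b) follows from (3) and the telescoping bound
$$N|\bar h(F,U)-\bar h(F,V)|\le e(F)L^{\rho(F)}\|U-V\|_1.$$

For (c), let $W$ be a minimiser. Let $f(x,y)$ be half the sum, over oriented edges $ij$ of $H$, of the density of $H-ij$ rooted at $i\mapsto x$ and $j\mapsto y$. This is the gradient of $t(H,\cdot)$ at $W$. By minimality, there is a number $z$ such that, almost everywhere, $f\le z$ where $W>0$ and $f\ge z$ where $W<1$. Hence

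$$z\ge\int fW=(2m+1)\,t(H,W)\ge2m+1-(2m+1)^2q.$$

Let $q_x=1-\int W(x,y)\,dy$. There are $2m$ oriented edges that start at a vertex of degree $m$, so $f(x,y)\le m(1-q_x)^{m-1}+m+1$. For almost every $x$ with $q_x>0$, it follows that $(1-q_x)^{m-1}\ge1-(2m+1)^2q/m$. As $mq\to0$, this gives $q_x\le(4+o(1))q$. ∎

**Proof of Lemma 3.2(b).** Here $w_i=1$ and $w_{ij}=u/(n-1)$. The nonzero eigenvalues of the operator $G$ are those of the Gram matrix of the sets $C_i$. They are $r$, once, and $1-u/(n-1)$, with multiplicity $n-1$. Also $G^{(k)}=G+O(1/n)$ pointwise for each fixed $k$.

Let $V=G-U_{\mathcal D}=\max(G-1,0)$. Its rows have integral $O(1/n)$. We have $\iint\binom G2=u^2/2+o(1)$ and $\iint\binom G3=O(1/n)$. Thus, up to $o(1)$ in $L^1$, the function $V$ is the indicator of $\{G=2\}$, a set of measure $u^2/2+o(1)$. This gives the formula for $h(K_2,U_{\mathcal D})$.

In $\operatorname{tr}(G-V)^k$ with $k\in\{3,4\}$, each term with at least two factors $V$ is $O(1/n)$. Therefore

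$$h(C_k,U_{\mathcal D})=r^k+n-1-ku-ku^2+o(1).$$

This is $n+u^3+o(1)$ for $k=3$, and $n+u^4+4u^3+2u^2+o(1)$ for $k=4$. Since $d=r-O(1/n)$, substitution gives $\Lambda(U_{\mathcal D})=P(u)+o(1)$. ∎

**The local inequality.** For the rest of Appendix C and in the proof of Proposition 3.3, $\beta$ is in the window. Let $U$ be a symmetric $[0,1]$-valued function on any measure space, with measure $\nu$ of mass $|\nu|\le L$. Put $g(y)=\int U(y,z)\,d\nu(z)$ and

$$e(\nu)=\int g\,d\nu,\qquad\pi(\nu)=\int g^2d\nu,\qquad\iota(\nu)=\iiint U(y,z)U(y,z')\big(1-U(z,z')\big)\,d\nu^3.$$

Define
$$\ell(\nu)=A(|\nu|-r)^2+\kappa|\nu|-e(\nu)+\beta\big(\pi(\nu)+\iota(\nu)\big)-(1-2\beta)r.$$

This vanishes on the *ideal configuration*, which consists of $r$ disjoint cliques of mass one.

**Lemma C.1.** *If $A$ is large enough, then*

$$\ell(\nu)\ge c\Big[(|\nu|-r)^2+\big|e(\nu)-|\nu|^2/r\big|+\int(g-1)^2d\nu+\iota(\nu)\Big].$$

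*Proof.* Write $|\nu|=d$. The terms not involving $A$ are bounded. By taking $A$ large, we may therefore assume that $d$ is close enough to $r$ for $\beta d/r$ to stay in a fixed compact subset of the window.

Write $e=d^2\gamma$, $\pi=d^3\pi'$ and $\iota=d^3\iota'$. The normalised complement has edge density $1-\gamma$ and triangle density $1-3\gamma+2\pi'+\iota'$. Bollobás's inequality gives

$$\pi'+\iota'\ \ge\ \pi'+\frac{\iota'}2\ \ge\ \frac{(2j+1)\gamma-1}{j(j+1)}\qquad(j\ge1).$$

Use $j=r$ if $\gamma\le1/r$, and $j=r-1$ otherwise. These lines pass through $(1/r,1/r^2)$, with slopes $1/(r\beta_+)$ and $1/(r\beta_-)$ respectively. Hence $\ell\ge f(d)+c|\gamma-1/r|$, where

$$f(d)=A(d-r)^2+\kappa d-d^2/r+\beta d^3/r^2-(1-2\beta)r.$$

Since $f(r)=f'(r)=0$, we have $f(d)\ge(d-r)^2$ for large $A$. This controls the first two terms in the lemma.

Next, $\pi'-\gamma^2+\iota'=O(\ell)$. For $\beta>0$, this follows from
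$$\ell=f(d)+O(|\gamma-1/r|)+\beta d^3(\pi'-\gamma^2+\iota').$$
For $\beta=0$ and $r=1$, it follows from $\pi'-\gamma^2+\iota'\le2(1-\gamma)$. Finally, $\pi'\ge\gamma^2$ and $\int(g-1)^2d\nu=d^3(\pi'-\gamma^2)+d(d\gamma-1)^2$. ∎

For a bounded kernel $U$, let $\nu_x$ be the measure with density $U_x$. For this measure, $g(y)=a(x,y)$. Put

$$\square(x)=\iiint U(x,y)U(y,z)U(z,y')U(y',x)\big(1-U(x,z)\big)\big(1-U(y,y')\big)\,dy\,dz\,dy',$$
$$\lambda(x)=\ell(\nu_x)+\beta\,\square(x)\ \ge\ 0.$$

**Proof of Lemma 3.2(a).** Let $K_4^-$ be $K_4$ minus an edge. The integrals over $x$ of $e(\nu_x)$, $\pi(\nu_x)$, $\iota(\nu_x)$ and $\square(x)$ are, respectively,

$$h(K_3),\qquad h(K_4^-),\qquad h(K_4^-)-h(K_4),\qquad h(C_4)-2h(K_4^-)+h(K_4).$$

Hence $\Lambda(U)=\int\lambda\ge0$. ∎

We also have $\square(x)=O(\lambda(x))$. This is immediate if $\beta>0$. If $\beta=0$, it follows from $\square(x)\le L(d(x)^2-e(\nu_x))$ and Lemma C.1. Define the *defect*

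$$\varphi(x)=(d(x)-r)^2+\iota(\nu_x)+\int\big[U(1-a)^2+(1-U)a^2\big](x,y)\,dy.$$

The expression in square brackets equals $(a-U)^2+U(1-U)$. Since $\iint(1-U)a^2=\int(\iota(\nu_x)+\square(x))\,dx$, Lemma C.1 gives

$$\int\varphi=O(\Lambda(U)),\qquad h(K_3,U)=N\bar d^{\,2}/r+O(\Lambda(U)).\tag{4}$$

**Lemma C.2.** *There is a number $R_*$, independent of $U$, such that every bounded kernel $U$ satisfies $R(U)=R_*+o(\Delta+1)$, where $\Delta=\Lambda(U)+N|\bar d-r|$.*

*Proof.* By (3), the terms of rank at least $7$ contribute $o(1)$ to $R$. It therefore suffices to show that every fixed connected graph $F$ with $b$ blocks satisfies $h(F,U)=Nr^b+O(\Delta)$.

By (4), both $\|U^{(2)}-U\|_2^2$ and $\iint U(1-U)$ are $O(\Delta)$. Hence, for fixed $k$, so are $\|U^{(k)}-U\|_2^2$ and $\iint(1-U)(U^{(k)})^2$. Two nonadjacent vertices in one block lie on a common cycle. Joining them therefore changes the integrand of $F$ in $L^1$ by
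$$O\Big(\iint(1-U)\,U^{(k)}U^{(k')}\Big)=O(\Delta),$$
where $k,k'$ are the lengths of the two arcs.

At a cost of $O(\Delta)$, we may thus replace each 2-connected block by any 2-connected graph on the same vertices. In particular, we may assume that $F$ is grown from any prescribed edge by adding vertices one at a time. In this process $b-1$ new vertices are joined to a single old vertex, and the others are joined to both ends of an old edge.

Integrating out the last vertex produces a factor $r+(d-r)$ or $1+(a-1)$. Call $d-r$ at a vertex, or $a-1$ at an edge, a *deviation*. We consider integrals of connected graphs with deviations inserted.

- With two deviations, the integral is $O(\Delta)$, by Cauchy–Schwarz and (4).
- With one deviation, regrow the graph from an edge containing it, and integrate out the other vertices in reverse order. Each error term has two deviations. What remains is a constant multiple of $\int d(d-r)$ or of $h(K_3)-h(K_2)$. Both are $O(\Delta)$ by (4).
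- With no deviation, each error term has one deviation. What remains is $r^{b-1}N\bar d=Nr^b+O(\Delta)$. ∎

## D Recovering the set system

Let $S$ assign an $r$-subset of $\mathbb N$ to each point of $X\subseteq\Omega$. We call $(X,S)$ an *$\eta$-labelling* of $U$ if, for all $x,y\in X$, each of

$$|d(x)-r|,\qquad|a-G|(x,y),\qquad|U^{(3)}-G|(x,y),\qquad\int_X|U-U_S|(x,z)\,dz$$

is at most $\eta$.

**Lemma D.1.** *There is $\eta\in(0,1/6)$ with the following property. Let $(X,S)$ be an $\eta$-labelling of a bounded kernel $U$, and let $U^*$ equal $U_S$ on $X^2$ and $U$ elsewhere. Then $U^*$ is bounded and $E(U^*)\le E(U)-c\|U-U^*\|_1$.*

*Proof.* Along the segment from $U$ to $U^*$, only rows in $X$ change, each by at most $\eta$ in $L^1$. All these kernels are therefore bounded, and on $X^2$ the gradient of $\Lambda$ is

$$A\big(d(x)+d(y)-2r\big)+\kappa-3a+4\beta U^{(3)}=\kappa-(3-4\beta)G+O(\eta).$$

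Where $G=0$, the kernel decreases and the main term is $\kappa>0$. Where $G\ge1$, the kernel increases and the main term is at most $\beta-1<0$. Lemma 3.1(b) controls the change in $R$. ∎

Fix this $\eta$ from now on.

**Lemma D.2.** *There is $\xi>0$ such that every bounded kernel has an $\eta$-labelling on $X=\{\varphi\le\xi\}$. For this labelling, $\|U-U^*\|_1$ and the measure of $\{G\ge2\}$ are both at most $4\int\varphi$.*

*Proof.* In this proof, $\approx$ hides errors that tend to zero uniformly as $\xi\to0$. Errors between functions are measured in $L^1$.

Let $x\in X$. Since $\int U_x(1-U_x)\le\xi$, the row $U_x$ is close to an indicator function. A graphon with no induced two-edge path is a disjoint union of cliques and isolated points. If all its degrees are $1/r$, it consists of $r$ equal cliques. Apply graphon compactness to the normalisation of $(\nu_x,U)$, noting that cut convergence to a $\{0,1\}$-valued step function implies $L^1$ convergence. We obtain disjoint sets $Q_{x,1},\ldots,Q_{x,r}$ with

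$$U_x\approx\sum_j1_{Q_{x,j}},\qquad\mu(Q_{x,j})\approx1,\qquad U\approx\mathbb I[j=k]\ \text{ on }Q_{x,j}\times Q_{x,k}.$$

Any two sets $Q=Q_{x,j}$ and $Q'=Q_{y,k}$ are nearly disjoint or nearly equal. Indeed, suppose that $\mu(Q\cap Q')\ge\tau$ for a fixed $\tau>0$. Then $a(x,z)\ge\tau/2$ for nearly all $z\in Q'$. Since $\int(1-U(x,z))a(x,z)^2dz\le\xi$, nearly all of $Q'$ lies in $\bigcup_lQ_{x,l}$. For $l\ne j$, we have both $U\approx1$ and $U\approx0$ on $(Q'\cap Q)\times(Q'\cap Q_{x,l})$. So $\mu(Q'\cap Q_{x,l})\approx0$, and hence $\mu(Q\triangle Q')\approx0$.

For small $\xi$, near equality is therefore an equivalence relation. It has countably many classes, because $L^1$ is separable. Choose representatives $Q_i$ and put $S(x)=\{i:\int_{Q_i}U_x>1/2\}$. This measurable map lists the $r$ classes of $x$, and $a\approx G$ pointwise on $X^2$. Since $\|UU_x-U_x\|_2^2\le\xi$, we also have $U^{(3)}\approx a$ pointwise there.

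Finally, once $|a-G|\le1/2$, both $|U-U_S|$ and $\mathbb I[G\ge2]$ are at most $4[U(1-a)^2+(1-U)a^2]$ on $X^2$. This proves the remaining assertions. ∎

**Lemma D.3.** *In the setting of Proposition 3.3, $E(U)\le E(U_{\mathcal D})$. Moreover, there is $S:\Omega\to\binom{[n]}r$ with $\|\delta\|=o(1)$ and $\|U-U_S\|_1=o(1)$.*

*Proof.* Lemma 3.1 shows that $d\le5r$ and $E(U)\le E(U_{\mathcal D})$. By Lemmas 3.2(b) and C.2, we have $\Lambda(U)\le P(u)+o(\Lambda(U)+1)$, so $\Lambda(U)=O(1)$.

Take $X$, $S$ and $U^*$ from Lemmas D.1 and D.2, and put $B=\Omega\setminus X$. By (4), the quantities $\mu(B)$, $\|U-U^*\|_1$ and $\sum_{i\ne j}w_{ij}^2$ are all $O(1)$. Applying Lemmas D.1 and C.2 to $U^*$ gives

$$\Lambda(U^*)\le P(u)-c\|U-U^*\|_1+o(1).\tag{5}$$

In the rest of this proof, $d$, $a$, $\nu_x$, $\square$ and $\lambda$ refer to $U^*$.

**Step 1: tame sets.** For $x\in X$, put
$$\tau(x)=\nu_x(B)+\sup\{w_{ij}:i\in S(x),\ j\ne i\}.$$
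Each $w_i$ is at most $L$, because $C_i$ is a clique of $U^*$. We have $d(x)=\sum_{i\in S(x)}w_i+O(\tau(x))$. For $i\in S(x)$, all points $y\in C_i$ outside a set of measure $O(\tau(x))$ satisfy $S(x)\cap S(y)=\{i\}$, and hence $a(x,y)=w_i+O(\tau(x))$.

On $[0,L]^r$ we have $(\sum z_i-r)^2+\sum z_i(z_i-1)^2\ge c\sum(z_i-1)^2$. So Lemma C.1 yields

$$\sum_{i\in S(x)}(w_i-1)^2=O(\lambda(x)+\tau(x)).\tag{6}$$

Call $Y\subseteq X$ *tame* if $\mu(\Omega\setminus Y)=o(n)$ and, uniformly for $x\in Y$ and $i\in S(x)$, we have $\tau(x)=o(1)$ and $w_i=1+o(1)$. For each fixed $z>0$, the set where $\lambda+\tau>z$ has measure $O_z(1)$, by the bounds above. Letting $z\to0$ slowly and using (6) shows that a tame set exists.

**Step 2: the energy of a point in a tame set.** Let $Y$ be tame and $x\in Y$. Let $\nu_x'$ be the restriction of $\nu_x$ to $X$, which is $\mu$ restricted to $\bigcup_{i\in S(x)}C_i$. Call an ordered pair $(y,z)$ in this union *crossing* if $G(y,z)\ge1$ but $S(x)\cap S(y)\cap S(z)=\emptyset$. Let $\chi(x)$ be the measure of the crossing pairs.

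By tameness, each $y$ forms crossing pairs with a set of measure $o(1)$. Also $\omega(x):=\mu\{y\in X:G(x,y)\ge2\}=o(1)$. Hence $(\nu'_x,U^*)$ is within $o(1)$ of an ideal configuration, in total variation for the measure and in $L^1$ for the kernel. We simplify $\nu_x$ in three moves.

*First, delete $B$.* By Lemma C.1, $\ell-c\iota$ is nonnegative and vanishes at the ideal configuration. Its derivative there, in the direction of adding a point with arbitrary adjacencies, is therefore nonnegative. At $\nu_x'$ this derivative is at least $-o(1)$, uniformly in the adjacencies. Thus
$$\ell(\nu_x)\ge\ell(\nu_x')+c\big(\iota(\nu_x)-\iota(\nu_x')\big)-o(\nu_x(B)).$$

*Second, delete the crossing edges.* The gradient of $\ell$ in the kernel at $(y,z)$ is $-1+\beta(2g(y)+2g(z)-3k(y,z))$, where $k$ is the codegree with respect to $\nu'_x$. Throughout the deletion, crossing pairs have $g\ge1-o(1)$ and $k=o(1)$. So $\ell$ decreases by at least $(4\beta-1-o(1))\chi(x)$.

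*Third, delete the points $y$ with $G(x,y)=j\ge2$.* Such a point is adjacent to $j$ of the cliques. Up to $o(1)$, the derivative of $\ell$ in its mass is

$$\kappa-2j+\beta(2j^2+j)=(\tfrac72\beta-1)\,j(j-1)+\tfrac\kappa2(j-1)(j-2).$$

What remains is $r$ disjoint cliques of masses $w_i-O(\omega(x))$. As in Step 1, it has $\ell\ge c\sum_{i\in S(x)}(w_i-1)^2-O(\omega(x)^2)$.

Both $\int\nu_x(B)\,dx$ and $\int_X\omega(x)\,dx$ are $O(1)$. Integrating over $Y$ therefore gives

$$\int_Y\lambda\ \ge\ (\tfrac72\beta-1)\int_Y\!\int_XG(G-1)+(4\beta-1-o(1))\int_Y\chi+\beta\int_Y\square+c\,\Xi-o(1),\tag{7}$$

where

$$\Xi=\int_Y\Big[\sum_{i\in S(x)}(w_i-1)^2+\mu\{y\in X:G(x,y)\ge3\}+\big(\iota(\nu_x)-\iota(\nu_x')\big)\Big]dx.$$

The three summands in $\Xi$ are nonnegative. For $r=1$, the first two integrals on the right of (7) vanish. For $r\ge2$, their coefficients are positive.

**Step 3: a spectral bound.** Index a matrix $\Gamma$ by the labels used on $Y$, with $\Gamma_{ii}=0$ and $\Gamma_{ij}=\mu(C_i\cap C_j\cap Y)$ for $i\ne j$. Its order is at most $n+o(n)$, because $\sum w_i\le n$. Its entries are $o(1)$, its row sums are $O(1)$, and $\operatorname{tr}\Gamma^2=O(1)$. We claim that

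$$\int_Y\!\int_XG(G-1)\ge\operatorname{tr}\Gamma^2,\qquad\int_Y\chi\ge\operatorname{tr}\Gamma^3-o(1),\qquad\int_Y\square\ge\operatorname{tr}\Gamma^4-o(1).\tag{8}$$

The first inequality is immediate. For $k\in\{3,4\}$, the trace $\operatorname{tr}\Gamma^k$ measures tuples $(x_1,\ldots,x_k)\in Y^k$ together with labels $i_1,\ldots,i_k$ such that, cyclically, $i_t\ne i_{t+1}$ and $i_t,i_{t+1}\in S(x_t)$.

Tuples with some $G(x_t,x_{t+1})\ge2$ contribute $o(1)$. Indeed, such pairs have measure $O(1)$, and the rest of the tuple contributes $O(1)$ entries of $\Gamma^{k-2}$, each of which is $o(1)$. In all other tuples the points determine the labels. For $k=3$, the pair $(x_2,x_3)$ is then crossing for $x_1$. This proves the second inequality.

For $k=4$, we also discard tuples in which two opposite points share a label. Let $\Sigma$ be the diagonal matrix with entries $\mu(C_i\cap Y)$. These tuples contribute at most

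$$2\iint_{Y^2}G(x,z)\Big(\sum_{i\in S(x),\,j\in S(z)}\Gamma_{ij}\Big)^2\le o(1)\operatorname{tr}\big((\Sigma+\Gamma)^2\Gamma\big)=o(1),$$

where we used $\operatorname{tr}(\Sigma^2\Gamma)=0$. The remaining tuples are induced four-cycles, which proves (8).

Combining (5), (7) and (8),

$$\operatorname{tr}P(\Gamma)+c\,\Xi+\int_{\Omega\setminus Y}\lambda+c\|U-U^*\|_1\le P(u)+o(1).$$

If $r=1$, then $\Gamma=0$ and $P(u)=0$. If $r\ge2$, then $P(z)/z^2$ has discriminant $2\beta^2-4\beta+1<0$, so $P(z)\ge cz^2$ on $\mathbb R$. Moreover, $P$ is strictly increasing on $[0,\infty)$. The entries of $\Gamma$ sum to $ru\,\mu(Y)=un-o(n)$, so its largest eigenvalue is at least $u-o(1)$. In both cases, every tame set $Y$ satisfies

$$\|U-U^*\|_1=o(1),\qquad\Xi=o(1),\qquad\int_{\Omega\setminus Y}\lambda=o(1),\qquad\operatorname{tr}\Gamma^2=u^2+o(1).\tag{9}$$

Removing a set of measure $o(n)$ preserves tameness. Consequently,

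$$\int_Z\lambda=o(1)\qquad\text{whenever }\mu(Z)=o(n).\tag{10}$$

**Step 4: $X$ itself is tame.** Let $\varphi$ and $\varphi^*$ be the defects of $U$ and $U^*$. Telescoping gives $\int|\varphi-\varphi^*|=O(\|U-U^*\|_1)=o(1)$.

Every term of $\varphi^*(x)$ is $O(\lambda(x))$, except $\int(1-U^*(x,z))a(x,z)^2dz$. This term is $\square(x)$ plus the weight of the induced copies of $K_4^-$ in which $x$ has degree two. Counting these copies from a vertex $y$ of degree three, their integral over $x\in B$ is at most

$$\int_Y\big(\iota(\nu_y)-\iota(\nu_y')\big)dy+\int_{\Omega\setminus Y}\iota(\nu_y)\,dy=o(1),$$

by (9). Hence $\xi\mu(B)\le\int_B\varphi=o(1)$.

For $i\ne j$ and $x,y\in C_i\cap C_j$, we have $U^*(x,y)=1$ and $a(x,y)\ge2-3\eta\ge3/2$. So $\lambda\ge cw_{ij}$ on $C_i\cap C_j$, and (10) gives $\sup_{i\ne j}w_{ij}=o(1)$. Thus $\tau=o(1)$ uniformly on $X$.

Integrating (6) over $C_i$ and using (10) now gives $\sup_iw_i(w_i-1)^2=o(1)$. Each $w_i$ is therefore $o(1)$ or $1+o(1)$. For $x\in X$ we have $\sum_{i\in S(x)}w_i\ge r-2\eta-o(1)$, so the first alternative does not occur for any label in use. Hence $X$ is tame.

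**Step 5: counting the labels.** Apply (9) with $Y=X$. Summing over the labels in use,

$$\sum_i(w_i-1)^2=o(1),\qquad\sum_{|T|=2}w_T^2=\frac{u^2}2+o(1),\qquad\sum_{|T|\ge3}w_T^2=o(1).$$

Also $\sum w_i=r\mu(X)=n-o(1)$. By Lemma 3.2(b),
$$\sum w_i^2=\iint_{X^2}G=h(K_2,U)+u^2/2+o(1)=n+o(1).$$
The number of labels in use equals $\sum(w_i-1)^2+2\sum w_i-\sum w_i^2=n+o(1)$, so it is exactly $n$.

Identify the labels with $[n]$, and extend $S$ to $B$ by a constant. Since $\mu(B)=o(1)$, the estimates above give $\|\delta\|=o(1)$ and $\|U-U_S\|_1=o(1)$. ∎

## E The energy near a Kneser kernel

**Proof of Proposition 3.3.** Start with $S$ from Lemma D.3. Then $w_i=1+o(1)$ and $w_{ij}=o(1)$ uniformly. For an $r$-set $I$, let $f_I$ be the indicator of $\bigcup_{i\in I}C_i$.

The rows of $G-U_S$ have integral $o(1)$, and $\|U-U_S\|_2=o(1)$. So $U-G$ has operator norm $o(1)$. It follows that, uniformly in $I$ and $I'$,

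$$\int f_I=r+o(1),\qquad\langle f_I,f_{I'}\rangle=|I\cap I'|+o(1),\qquad\langle f_I,Uf_{I'}\rangle=|I\cap I'|+o(1).\tag{11}$$

Fix $\eta'>0$ much smaller than $\eta/L$. We have $\|U_x-f_{S(x)}\|_1\le\eta'$ outside a set of measure $o(1)$. Relabel each exceptional point $x$ by a set $I$ with $\|U_x-f_I\|_1\le\eta'$, if there is one. Let $Z$ consist of the remaining exceptional points, and put $\zeta=\mu(Z)=o(1)$.

The new labelling $S'$ still has $\|\delta\|=o(1)$. Let $U'$ equal $U_{S'}$ on pairs meeting $Z$, and $U$ elsewhere. Then $U'$ is bounded and $\|U-U'\|_1=O(\zeta)$. By (11), $(\Omega,S')$ is an $\eta$-labelling of $U'$. By Lemmas D.1 and 3.1(b), the proposition holds with $S'$ once we show that
$$\Lambda(U)-\Lambda(U')\ge c\zeta.$$

Copies of $K_2$, $K_3$ or $C_4$ with at least two vertices in $Z$ contribute $O(\zeta^2)$. Outside $Z$, degrees change by at most $\zeta$ pointwise and by $O(\zeta)$ in $L^1$. Moreover, $d-r$ is the sum of a function that is $o(1)$ in $L^1$ and one that is $o(1)$ uniformly. So the degree penalty outside $Z$ changes by $o(\zeta)$. Therefore

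$$\Lambda(U)-\Lambda(U')=\int_Z\big(\psi(U_x)-\psi(U'_x)\big)dx+o(\zeta),$$

where
$$\psi(f)=A\Big(\int f-r\Big)^2+2\kappa\int f-3\langle f,Uf\rangle+4\beta\|Uf\|_2^2.$$

Let $0\le f\le1$ with $\int f\le L$, and put $z_i=\int_{C_i}f$. Then $\sum z_i=r\int f$. Both $\langle f,Uf\rangle$ and $\|Uf\|_2^2$ equal $\sum z_i^2+o(1)$. In particular, $\psi(U'_x)=(1-2\beta)r+o(1)$ on $Z$. It remains to show that $\psi(f)\ge(1-2\beta)r+c$ whenever $f$ is at $L^1$-distance at least $\eta'$ from every $f_I$.

Suppose not. Sort the $z_i$ in decreasing order, and pass to a subsequence on which $\int f\to r+y$ and each $z_i\to\hat z_i\in[0,1]$. Any fixed number of the $C_i$ are asymptotically disjoint, so $\sum\hat z_i\le r+y$. Since $z_i\le rL/i$, we also have $\sum z_i^2\to\sum\hat z_i^2$. Thus

$$Ay^2+2\kappa y-(3-4\beta)\Big(\sum\hat z_i^2-r\Big)\le0.$$

By convexity, $\sum\hat z_i^2-r$ is at most $y^2$ if $y\ge0$, and at most $2y+y^2$ if $y\le0$. As $A\ge3$, the left side is at least $2\kappa y$ in the first case and at least $2(1-\beta)|y|$ in the second. Hence $y=0$ and $\sum\hat z_i^2=r$, which forces $\hat z_1=\cdots=\hat z_r=1$. Then $f$ is within $o(1)$ of some $f_I$, a contradiction. ∎

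**Proof of Lemma 3.4.** Let $F$ be connected. Then $h(F,U_S)$ is a polynomial in the weights $w_I=w_I^0+\delta_I$ of the $r$-sets. Its part of degree $k\ge1$ in $\delta$ is a sum, over the choices of $k$ vertices of $F$, of expressions

$$\sum_{I_1,\ldots,I_k}K(I_1,\ldots,I_k)\,\delta_{I_1}\cdots\delta_{I_k}.\tag{12}$$

Here $K$ is the corresponding rooted count in $U_{\mathcal K}$. It is at most $L^{v(F)}$ and is invariant under permutations of $[n]$. For $k=1$ it is constant, so (12) vanishes.

We claim that (12) is $O(\|\delta\|^k)$ for fixed $F$. By invariance, $K$ depends only on the numbers $|\bigcap_{t\in Q}I_t|\in\{0,\ldots,r\}$, where $Q\subseteq[k]$ and $|Q|\ge2$. By interpolation, it is a polynomial in these numbers with bounded degree and bounded coefficients.

In each monomial, write every factor as a sum over an index in $[n]$. Summing over $I_1,\ldots,I_k$ then gives $\sum_{\text{indices}}\prod_t\delta_{T_t}$, where $T_t$ is the set of indices attached to $t$. We read $\delta_T$ as zero if $T$ is empty or $|T|>r$. Every index occurs in at least two factors. Applying Cauchy–Schwarz to one index at a time, as in Finner's inequality (1992), bounds the sum by the product of the $\ell^2$ norms of the factors. Each norm is $O(\|\delta\|)$, which proves the claim.

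Thus $h(F,U_S)-h(F,U_{\mathcal K})=O(\|\delta\|^2)$ for fixed $F$. For arbitrary connected $F$, Taylor's theorem on the segment from $w^0$ to $w$ bounds the same difference by
$$v(F)^2L^{v(F)}\Big(\sum_I|\delta_I|\Big)^2\le v(F)^2L^{v(F)}n^r\|\delta\|^2.$$
In $R$, apply the first bound to the components of graphs of rank at most $2r+4$, and the second to the others. By (3), $R(U_S)-R(U_{\mathcal K})=o(\|\delta\|^2)$.

It remains to compute the quadratic part of $\Lambda$. Let $g=|I\cap I'|$. In $U_{\mathcal K}$ we have $d=r+o(1)$, and both $a$ and $U^{(3)}$ equal $g+o(1)$. Summing the rooted counts over pairs of vertices gives the following, up to $o(1)$.

| Term of $\Lambda$ | Coefficient of $\delta_I\delta_{I'}$ |
|---|---|
| $\int(d-r)^2$ | $g$ |
| $h(K_2)$ | $\mathbb I[g\ge1]$ |
| $h(K_3)$ | $3g$ |
| $h(C_4)$ | $4g+2g^2$ |

Now $\mathbb I[g\ge1]=\sum_{j\ge1}(-1)^{j+1}\binom gj$ and $g^2=g+2\binom g2$. Hence

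$$Ag+\kappa\,\mathbb I[g\ge1]-3g+\beta(4g+2g^2)=\sum_{j=1}^r\alpha_j\binom gj.$$

The $o(1)$ errors depend only on $g$, so they change the coefficients in this binomial basis by $o(1)$. Finally, $\sum_{I,I'}\delta_I\delta_{I'}\binom{|I\cap I'|}j$ equals $D_j$ for $j\ge1$ and vanishes for $j=0$. This proves the lemma. ∎
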